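# The Local Derivative and the Power of the Deep Learning Channel

Claude

*Autonomous unpublished manuscript*

**Abstract:** Random backpropagation (RBP) trains a neural network by sending the output error to the deep layers through fixed random weights. Simulations suggest that a deep synapse needs neither the weights nor the derivatives of the layers above it, but does need the derivative of its own neuron. We prove a form of each statement for tanh networks of any fixed depth. We first give a counting task in dimension $n$ that RBP, with one hidden layer and standard initialization, learns from independent examples in polynomial time. We then show that, when the derivative is omitted, no network of fixed depth with standard initialization can learn this task unless its width or its weights reach $\exp(n^{\Omega(1)})$. This holds for all training data, learning rates and training times. Finally, we show that the local derivative, a random feedback weight and one broadcast bit per step have universal power. Helped by a fixed list of auxiliary examples, skipped RBP reproduces any polynomial-time learner whose hypotheses are threshold networks of the same depth, starting from arbitrary bounded hidden weights.

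## 1 Introduction

Backpropagation sends each deep synapse a signal that depends on the output error and on all the weights and derivatives above the synapse. In a brain or on a chip this signal must travel over a physical channel, so one would like to know how much of it can be discarded.

Lillicrap et al. [15] found that the upper weights can be replaced by fixed random ones. Baldi, Sadowski and Lu [3], and independently Nøkland [17], found that the upper derivatives can be dropped too. One further simplification failed in [3]. Without the derivative $f'$ of the postsynaptic neuron, the accuracy of skipped RBP fell from 97.2% to 88.4% on MNIST, and from 72.7% to 39.9% on CIFAR-10. The authors concluded that the learning signal should have the form $f'F(T-O)$, where $T-O$ is the output error. Their formal evidence on the role of $f'$ concerns a chain with one hidden unit.

Later theory has mostly treated convergence and alignment, in linear networks [4, 10, 11] or with one non-linear hidden layer [19, 20]. Rank collapse under random feedback is studied in [6]. We know of no earlier lower bound for deep networks trained without derivatives, and no earlier universality theorem for random feedback. We prove both.

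- **The local derivative is necessary.** With it, RBP learns a simple counting task in polynomial time (Theorem 1). Without it, the task requires exponential size at every fixed depth (Theorem 2).
- **The local derivative is sufficient.** With it, and with auxiliary examples that do not depend on the data, skipped RBP reproduces every efficient learner of fixed-depth threshold networks (Theorem 3).

Theorem 2 covers every procedure that changes each weight matrix by a matrix of bounded rank. Lower bounds for random features [22] concern frozen hidden layers, whereas here every layer learns. Zeng and Lee [23] prove that low-rank changes are expressive in the opposite regime, where rank times depth is large.

The closest precedents for Theorem 3 are the universality theorems for backpropagation [1, 2]. There the wiring and initial weights are built for the algorithm being emulated, and the exact gradient is available. Here the network is an ordinary fully connected one, and its hidden neurons receive one common bit.

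## 2 Setting, Notations, and Learning Channels

We consider fully connected architectures $\mathcal A[N_0,N_1,\dots,N_H,1]$ with $H$ hidden layers and transfer function $f=\tanh$:

$$O^0=x,\qquad S^h=W^hO^{h-1},\qquad O^h=f(S^h),\qquad O=v\cdot O^H .$$

Row $i$ of $W^h$ is $w_i^h$, and $T$ denotes the target. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a matrix, and $\mathcal O(\cdot)$ for asymptotic bounds. We set $\operatorname{sgn}0=1$. We use the bounds $0<f'\le1$, $|f''|\le1$, $|sf'(s)|\le1/2$ and $f'(s)\le4e^{-2|s|}$.

The *standard initialization* [12], used in [3], draws the entries of $W^h$ independently from $\mathcal N(0,2/(N_{h-1}+N_h))$. By Gaussian concentration, $\|W^h\|\le3$ with probability at least $1-e^{-(N_{h-1}+N_h)/4}$.

### 2.1 Random Backpropagation (RBP) and Skipped RBP (SRBP)

The on-line learning rules are

$$\Delta w_i^h=\eta_hR_i^hO^{h-1},\qquad \Delta v=\eta_{H+1}(T-O)O^H .$$

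In SRBP, also called direct feedback alignment,

$$R_i^h=f'(S_i^h)\,c_i^h\,(T-O),\tag{1}$$

where the $c_i^h$ are fixed independent standard Gaussians. RBP uses Equation 1 for $h=H$, and $R_i^h=f'(S_i^h)\sum_kc^h_{ik}R_k^{h+1}$ in the lower layers. The two algorithms coincide when $H=1$.

### 2.2 The Channel without Derivatives

Delete the factors $f'$ from either algorithm. The vector $R^h$ becomes $C^h(T-O)$ for a fixed vector $C^h$. After any number of steps,

$$W^h=W^h_0+C^h\sum_t\eta_h(t)\,(T(t)-O(t))\,O^{h-1}(t)^{\top}.\tag{2}$$

The total change of each matrix therefore has rank at most one, or at most $r$ if there are $r$ outputs. This remains true with mini-batches, with momentum, and with any function of the error in place of $T-O$.

### 2.3 The Counting Task

The input is $x\sim\mathcal N(0,\mathrm{Id}_n)$, with average coordinate $\bar x$. The target is

$$T(x)=\sum_{j=1}^n\operatorname{sgn}(x_j-\bar x).\tag{3}$$

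If $|O-T|<1$, then rounding $O$ gives the exact number of coordinates above the average.

## 3 Mathematical Analysis

### 3.1 General Considerations

We treat the counting task first with derivatives and one hidden layer, and then without derivatives at any depth. We next determine what the derivative allows a single neuron to compute, and extend that result to deep networks. The depth is fixed throughout, and constants and degrees of polynomials may depend on it.

### 3.2 One Hidden Layer with Derivatives: $\mathcal A[n,N,1]$

**Derivation of the System:** Let $\beta=n/(n-1)$ and $a_j=\sqrt\beta\,(e_j-\mathbf 1/n)$, so that $T=\sum_j\operatorname{sgn}(a_j\cdot x)$. These unit vectors satisfy

$$\sum_ja_j=0,\qquad a_j\cdot a_l=-\frac1{n-1}\quad(j\ne l),\qquad\sum_j(a_j\cdot w)^2\le\beta|w|^2 .$$

While $v=0$, a hidden neuron with feedback weight $c$ obeys $\Delta w=\eta cTf'(w\cdot x)x$. Its mean update is $\eta c\nabla\Phi(w)$, where $\Phi(w)=E[Tf(w\cdot x)]$.

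The logistic distribution is a Gaussian scale mixture [21]. Explicitly, $\tanh s=E\operatorname{sgn}(s+\sigma\zeta)$, where $\zeta$ is standard Gaussian and $\sigma>0$ is independent with the Kolmogorov distribution. Put $\rho=|w|$ and $\mu_j=a_j\cdot w$. The arcsine formula for Gaussian signs gives

$$\Phi=\frac2\pi E_\sigma\sum_j\arcsin\frac{\mu_j}{\sqrt{\rho^2+\sigma^2}}.$$

Differentiating and using $\sum_ja_j=0$, we obtain

$$\nabla\Phi=E_\sigma\sum_jq_\sigma(\mu_j)\Big(a_j-\frac{\mu_jw}{\rho^2+\sigma^2}\Big),\qquad q_\sigma(\mu)=\frac2\pi\Big[\frac1{\sqrt{\rho^2+\sigma^2-\mu^2}}-\frac1{\sqrt{\rho^2+\sigma^2}}\Big].\tag{4}$$

**Theorem 1:** Let $n$ be large, $0<\epsilon<1$ and $N=n^{14}$. There are $\eta,K_1,K_2$, with $1/\eta$, $K_1$ and $K_2$ polynomial in $n/\epsilon$, such that the following holds. Give the hidden layer the standard initialization and set $v=0$. Run RBP on independent examples of the counting task, for $K_1$ steps with rates $(\eta_1,\eta_2)=(\eta,0)$ and then for $K_2$ steps with rates $(0,1/(2N))$. Replace $v$ by its average over the second phase. Then, with probability at least $1-1/n$,

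$$E_x(O-T)^2\le\epsilon .$$

**Proof:** We show that individual neurons specialize to individual vectors $a_j$. Specialization followed by fitting the top layer is also the scheme used for gradient descent on additive models in [18].

*The mean flow.* Let $u=\mu_1/\rho$, and consider $\dot w=\nabla\Phi$ in the cone

$$\mathcal K=\big\{u\ge\sqrt{8/(n-1)},\quad|\mu_l|\le\mu_1/2\ \text{ for all }l\ne1\big\}.$$

Put $q=E_\sigma q_\sigma$, $q_j=q(\mu_j)$, $D=q_1$ and $\bar q=\frac1n\sum_jq_j$. Each $q_\sigma$ is a power series in $\mu^2$ with non-negative coefficients and no constant term. Hence $q$ is convex, and in $\mathcal K$

$$q_l\le D\mu_l^2/\mu_1^2,\qquad\bar q\le D/8,\qquad D\ge\kappa u^2\rho^2/(1+\rho)^3 .$$

Here $\kappa$ denotes a positive absolute constant. We may assume $\beta\le16/15$.

The ratio $r_l=\mu_l/\mu_1$ satisfies $\mu_1\dot r_l=\beta[q_l-\bar q-r_l(D-\bar q)]$. Therefore:

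(a) If $|r_l|=1/2$, then $|r_l|$ decreases at rate at least $D/(4\mu_1)$.

For $l\ne1$ write $\mu_l=\mu_*+\rho p_l$, where $\mu_*=-\mu_1/(n-1)$ and $p_l=a_l\cdot(w/\rho-ua_1)$. Then $\sum_{l\ne1}p_l=0$ and $\sum_{l\ne1}p_l^2\le\beta(1-u^2)$. Equation 4 gives

$$\rho\dot u=D(1-u^2)-\frac{1-u^2}{n-1}\sum_{l\ne1}q_l-u\sum_{l\ne1}\big(q_l-q(\mu_*)\big)p_l .$$

By convexity, the slope of $q$ between $\mu_*$ and $\mu_l$ is at most its slope between $0$ and $\mu_1/2$, which is at most $D/(2\mu_1)$. The two subtracted terms are thus at most $\beta/8$ and $\beta/2$ times the first. This gives:

(b) $\dot u\ge D(1-u^2)/(3\rho)$.

For the radial motion, Equation 4 gives

$$\rho\dot\rho=E_\sigma\Big[\frac{\sigma^2}{\rho^2+\sigma^2}\sum_j\mu_jq_\sigma(\mu_j)\Big],\qquad\sum_j\mu_jq_\sigma(\mu_j)\ge\rho\,q_\sigma(\mu_1)\frac{3u^2-\beta}{2u}.$$

Together with (b), this implies:

(c) If $u\le3/4$, then $\frac d{dt}\log(\rho u^4)\ge D/(20\rho u)$.

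(d) If $u\ge3/4$, then $\dot\rho\ge\kappa\rho^2/(1+\rho)^5$.

Finally, $\rho\dot\rho=E[TSf'(S)]$, where $S\sim\mathcal N(0,\rho^2)$ and $|T|\le n$. Bounding the density of $S$ gives:

(e) $\dot\rho\le n/\rho^2$.

*The time needed.* Fix an inverse polynomial $\delta$ and a large polynomial $t_*$. Consider a path on $[0,2t_*]$ that starts in $\mathcal K$ with $n^{-7}\le\rho\le1$, and satisfies $|\dot w-\nabla\Phi|\le\gamma$. While $\rho$ and $1/\rho$ are polynomially bounded, a sufficiently small inverse polynomial $\gamma$ preserves (a)–(e) up to a factor 2. For (b), this is claimed only when $u\le1-\delta^2$.

By (a) and (b), the path stays in $\mathcal K$. By (c) and (d), $\rho\ge n^{-9}$. By (e), $\rho^3\le1+12nt_*$. So $\rho$ does stay in a polynomial range.

For large $t_*$, (b) now gives $\frac d{dt}\operatorname{artanh}u\ge\kappa n^{-1}(nt_*)^{-2/3}$ as long as $u\le1-\delta^2$. Hence $u\ge1-\delta^2$ from time $t_*/2$ on. By (d), $\rho\ge1/\delta$ from time $t_*$ on. Throughout $[t_*,2t_*]$ we then have

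$$E_x\big(f(w\cdot x)-\operatorname{sgn}(a_1\cdot x)\big)^2=\mathcal O\big(1/\rho+\sqrt{1-u^2}\big)=\mathcal O(\delta).\tag{5}$$

*The on-line updates.* Consider a neuron with $c\in[1,2]$. Let each step take time $c\eta$, and let $K_1\eta=t_*$. Group the steps into blocks of length $K$, and interpolate $w$ linearly between the ends of the blocks.

The field $Tf'(w\cdot x)x$ has norm at most $n|x|$ and Lipschitz constant at most $n|x|^2$ in $w$. Apply Chebyshev's inequality within a block. Except with probability $\mathrm{poly}(n/\gamma)/K$, the average of $|x|^2$ is at most $2n$, and the average field at the block's initial point is within $\gamma/2$ of $\nabla\Phi$. The interpolated velocity is then within $\gamma/2+\eta K\,\mathrm{poly}(n)$ of $\nabla\Phi$. Choose $\eta K$ small, which fixes the number of blocks. Then choose $K$ large enough for a union bound over blocks and neurons.

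*The initial weights.* A row starts at $\sqrt{2/(n+N)}\,\zeta$, with $\zeta\sim\mathcal N(0,\mathrm{Id}_n)$. With probability at least $n^{-13}$,

$$\zeta_1\ge5\sqrt{\log n},\qquad\max_{l\ne1}|\zeta_l|\le2\sqrt{\log n},\qquad|\bar\zeta|\le1,\qquad n/2\le|\zeta|^2\le2n .$$

Such a row satisfies the initial conditions above. The same holds with any index $j$ in place of 1. Thus, except with probability $1/(2n)$, the first phase produces for every $j$ a neuron satisfying Equation 5 for $a_j$.

*The top layer.* Let $v^*$ put weight 1 on these $n$ neurons. Its error $e^*=T-v^*\cdot O^1$ has $E(e^*)^2=\mathcal O(n^2\delta)$. With $e=T-O$, one step changes $|v-v^*|^2$ by

$$2\eta_2e(e^*-e)+\eta_2^2e^2|O^1|^2\le\eta_2\big(2(e^*)^2-e^2\big).$$

Sum over the steps and use convexity. The averaged weights have expected squared error at most $\mathcal O(n^2\delta)+2Nn/K_2$. Make this smaller than $\epsilon/(2n)$ and apply Markov's inequality. ∎

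### 3.3 Adding Depth without Derivatives: $\mathcal A[n,N_1,\dots,N_H,1]$

**Derivation of the System:** Suppose that $W^h=W_0^h+\Delta^h$, where $\|W_0^h\|\le3$ and $\Delta^h$ has rank at most $r$. In this section we also allow arbitrary biases $b^h$. Let $B\ge2$ bound the hidden widths, the norms $\|\Delta^h\|$, and $|v|$.

Write $\Delta^h=\sum_{i=1}^rc_{hi}u_{hi}^\top$, with $|c_{hi}|\le1$ and $|u_{hi}|\le B$. The learned part of layer $h$ acts only through the numbers $s_{hi}=u_{hi}\cdot O^{h-1}$. Treat these numbers as free parameters, and define

$$\phi^0=x,\qquad\phi^h(x;s)=f\Big(W_0^h\phi^{h-1}(x;s)+\sum_is_{hi}c_{hi}+b^h\Big).$$

List the functions $u_{hi}\cdot\phi^{h-1}$ by increasing $h$, followed by the output, as $F_1,\dots,F_m$. Here $m=Hr+1$. The forward pass is the triangular system

$$s_l=F_l(x;s_1,\dots,s_{l-1}),\qquad O=s_m.\tag{6}$$

**Theorem 2:** Fix $H,r\ge1$. There is $c_0>0$ such that, for all large $n$, every network of the above form with $B\le\exp(n^{c_0})$ satisfies

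$$\Pr_x\big(|O(x)-T(x)|\le1\big)\le n^{-1/30}$$

on the counting task. By Equation 2, this applies to RBP and SRBP without derivatives, after any sequence of examples, whenever the initial matrices have norm at most 3.

If the width, inputs, learning rates and errors are polynomially bounded, so is each update. The theorem then gives a lower bound $\exp(n^{\Omega(1)})$ on the training time.

The proof restricts the input to a slice of dimension $d=m+1$. Fixing the $m$ numbers in Equation 6 leaves a curve on which the output is constant. We show that these curves are, on average, long and nearly straight at small scales, whereas $T$ performs a random walk along straight lines. Constants may now depend on $H$ and $r$.

A *query tree of degree $k$* on a cube $Q\subset\mathbb R^d$ assigns to $t\in Q$ the answers $s_l=p_l(t)$, for $l=1,\dots,m$. Each $p_l$ is a polynomial of degree at most $k$, chosen according to $s_1,\dots,s_{l-1}$ rounded to a fixed finite grid. We require that, on each branch, $\nabla p_1,\dots,\nabla p_m$ be linearly independent almost everywhere. Put $\lambda=6^{-H}/(8\sqrt d)$ and $Q=(0,\lambda)^d$.

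**Lemma 1:** Let $x^0\in\mathbb R^n$, and let $\Xi$ be an $n\times d$ matrix with $\|\Xi\|\le2$. There is a query tree of degree $\mathcal O(\log B)$ whose last answer is within 1 of $O(x^0+\Xi t)$ for all $t\in Q$.

**Proof:** In the strip $|\mathrm{Im}\,z|\le\pi/4$ we have $|\tanh z|\le1$ and $|\mathrm{Im}\tanh z|\le2|\mathrm{Im}\,z|$. Fix real parameters $s$, and let $t$ be complex with all $|t_a|\le2\lambda$. The imaginary part of the input has norm at most $6^{-H}/2$, and each layer multiplies this bound by at most 6. All the arguments of $f$ therefore stay in the strip.

Thus $F_l(x^0+\Xi t;s)$ is either affine in $t$, or holomorphic and bounded by $B^{3/2}$ after subtracting a constant. Apply Cauchy's estimate on complex lines through the origin. The Taylor polynomial of degree $k$ has error at most $B^{3/2}2^{-k}$ on $Q$.

Each $F_l$ is $\mathcal O(B)$-Lipschitz in $s$, so errors in Equation 6 are amplified by at most $\mathcal O(B^m)$. Hence $k=\mathcal O(\log B)$ and a fine enough grid give a final error at most $1/2$.

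Finally, add $\varepsilon t_l$ to every $p_l$. On each branch, $\det(\partial p_l/\partial t_a)_{l,a\le m}$ at $t=0$ is a monic polynomial in $\varepsilon$. A small generic $\varepsilon$ makes all these determinants non-zero, which gives the required independence. ∎

A *monotone arc* is a smooth arc in $(0,1)^d$ along which every coordinate of the position and of the unit tangent is monotone. Its length is at most $d$, and the total variation of its unit tangent is at most $2d$.

**Lemma 2:** For a query tree of degree $k\ge2$, there are sets $\Sigma_s\subset Q$, indexed by $s\in\mathbb R^m$, on which the answers equal $s$. Each is a union of $k^{\mathcal O(1)}$ monotone arcs and points. Every Borel set $A\subset Q$ satisfies

$$\operatorname{vol}(A)\le k^{\mathcal O(1)}\sup_s\operatorname{length}(A\cap\Sigma_s).\tag{7}$$

**Proof:** Call a set or map *tame* if it is defined by a first-order formula over $\mathbb R$ with $\mathcal O(1)$ variables and $k^{\mathcal O(1)}$ polynomial conditions of degree $k^{\mathcal O(1)}$. We use two standard facts [5]. A tame set has $k^{\mathcal O(1)}$ connected components, whatever the coefficients, by cylindrical algebraic decomposition. A semialgebraic function of one variable is $C^1$ outside a finite set.

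For $s\in\mathbb R^l$, let $p_1,\dots,p_l$ be the polynomials selected by $s$. Define

$$J_l=|\nabla p_1\wedge\dots\wedge\nabla p_l|,\qquad\Sigma_s=\{t\in Q:\ J_l(t)>0,\ p_i(t)=s_i\text{ for }i\le l\}.$$

This is a smooth manifold of dimension $d-l$. Let $M_l(s)=\sup_{\Sigma_s}1/J_l$, with value 0 if $\Sigma_s$ is empty. For $l=0$ we take $\Sigma=Q$ and $J_0=M_0=1$.

When $l=m$, the set $\Sigma_s$ is a curve. The normalized cross product of the gradients is a tame unit tangent field. Partition the curve by the signs of the coordinates of this field and of its derivative along the curve. The $k^{\mathcal O(1)}$ components are monotone arcs or points.

We claim that

$$\int_{\mathbb R}M_{l+1}(s,\sigma)\,d\sigma\le k^{\mathcal O(1)}M_l(s).\tag{8}$$

The argument adapts the valley-line method of Kurdyka [13] and D'Acunto and Kurdyka [8]. Let $p=p_{l+1}$, and let $\nabla_\Sigma p$ be its gradient along $\Sigma_s$. Then $J_{l+1}=J_l|\nabla_\Sigma p|$. For each non-empty $\Sigma_{s,\sigma}$, let $g(\sigma)$ be the infimum of $|\nabla_\Sigma p|$ on that set.

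Fix $\varepsilon>0$, and choose $\gamma(\sigma)\in\Sigma_{s,\sigma}$ at which $|\nabla_\Sigma p|\le g(\sigma)+\varepsilon$. The choice can be made tame: select one coordinate at a time, taking the midpoint of the leftmost component of its allowed values. The map $\gamma$ is then $C^1$ with monotone coordinates on each of $k^{\mathcal O(1)}$ intervals, which cover its domain up to finitely many points. So $\int|\gamma'|\le k^{\mathcal O(1)}$, uniformly in $\varepsilon$.

Differentiating $p(\gamma(\sigma))=\sigma$ gives $1\le(g+\varepsilon)|\gamma'|$. Hence $\int d\sigma/(g+\varepsilon)\le k^{\mathcal O(1)}$. Let $\varepsilon\to0$ and use $M_{l+1}(s,\sigma)\le M_l(s)/g(\sigma)$ to obtain Equation 8.

Iterating gives $\int M_m(s)\,ds\le k^{\mathcal O(1)}$. The coarea formula, applied on each branch, gives

$$\operatorname{vol}(A)=\int_{\mathbb R^m}\int_{A\cap\Sigma_s}\frac{d\mathcal H^1}{J_m}\,ds\le\int_{\mathbb R^m}M_m(s)\operatorname{length}(A\cap\Sigma_s)\,ds .$$

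Equation 7 follows. ∎

We now choose the slice at random. Take disjoint sets $I_1,\dots,I_d\subset\{1,\dots,n-1\}$, each of size $\lfloor n/(2d)\rfloor$. Take independent uniform signs $\epsilon_j$ and an independent $x^0\sim\mathcal N(0,\mathrm{Id}_n)$. Let column $a$ of $\Xi$ be

$$n^{-1/2}\sum_{j\in I_a}\epsilon_j(e_j-e_n).$$

The expected squared Frobenius norm of $\Xi$ is at most 1, so $\|\Xi\|\le2$ with probability at least $3/4$.

**Lemma 3:** With probability $1-n^{-\omega(1)}$, every monotone arc $\Gamma$ and every $\alpha\in\mathbb R$ satisfy

$$\operatorname{length}\{t\in\Gamma:\ |T(x^0+\Xi t)-\alpha|\le2\}\le n^{-1/13}.$$

**Proof:** The average coordinate is constant on the slice. Put $z_j=x_j^0-\bar x^0$ and $\tau_j=-\epsilon_j\sqrt n\,z_j$. Up to an additive constant, $T(x^0+\Xi t)$ is within 1 of

$$Y(t)=\sum_a\sum_{j\in I_a}\operatorname{sgn}\big(\epsilon_j(t_a-\tau_j)\big).$$

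The covariance matrix of the $z_j$ appearing here has one eigenvalue in $[1/2,1]$, and all the others equal 1. Their density is therefore at most $\sqrt2$ times the standard Gaussian density. So we may bound the probability of failure as if they were independent standard Gaussians. The $\tau_j$ are then independent $\mathcal N(0,n)$ variables, and are independent of the signs.

By binomial tail bounds, the following hold for all subintervals of $[-1,2]$, with probability $1-n^{-\omega(1)}$:

1. An interval of length $n^{-1/2}$ contains at most $\log n$ of the $\tau_j$.
2. An interval of length $n^{-1/2}\log^2n$ contains a $\tau_j$ from each $I_a$.

Condition on such values of the $\tau_j$. Let $\ell=n^{-1/3}$. Take a family of $n^{\mathcal O(1)}$ unit-speed segments of length $\ell$, fixed in advance, that approximates every such segment starting in $(0,1)^d$ to within $n^{-1/2}/2$ at all times.

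Almost surely, a segment in the family crosses the hyperplanes $t_a=\tau_j$ one at a time, each at most once. Along it, $Y$ is a simple random walk with steps $\pm2$. By property 1, the number of steps is at most $\nu=\mathcal O(n^{1/6}\log n)$.

From any starting point, the expected number of visits to a given value is $\mathcal O(\sqrt\nu)$. By Markov's inequality and the Markov property, the probability of more than $\sqrt\nu\log^2n$ visits is $e^{-\Omega(\log^2n)}$. Take a union bound over segments and values. By property 2, each visit lasts for a length $\mathcal O(n^{-1/2}\log^2n)$. Thus, on every segment in the family, $Y$ lies in any given window of width $\mathcal O(\log n)$ for a total length at most

$$\ell\,n^{-1/12}(\log n)^{\mathcal O(1)}.\tag{9}$$

Cut $\Gamma$ into pieces of length $\ell$. Discard the incomplete last piece, and every piece on which the unit tangent varies by more than $n^{-1/6}/2$. This removes $\mathcal O(n^{1/6})$ pieces, of total length $\mathcal O(n^{-1/6})$.

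Each remaining piece stays within $n^{-1/2}/2$ of its initial tangent segment, and hence within $n^{-1/2}$ of a segment in the family. By property 1, the values of $Y$ at corresponding points differ by $\mathcal O(\log n)$. Summing Equation 9 over the $\mathcal O(1/\ell)$ pieces proves the lemma. ∎

**Proof of Theorem 2:** Let $\mathcal S=\{x:|O(x)-T(x)|\le1\}$. Suppose that $\|\Xi\|\le2$ and that the conclusion of Lemma 3 holds. Take the tree of Lemma 1. On $\Sigma_s$, the condition $x^0+\Xi t\in\mathcal S$ forces $|T-s_m|\le2$. Lemmas 2 and 3 then give

$$\operatorname{vol}\{t\in Q:\ x^0+\Xi t\in\mathcal S\}\le(2+\log B)^{\mathcal O(1)}n^{-1/13}.$$

For a fixed shift $a$ with $|a|\le1$, the Gaussian likelihood ratio has second moment at most $e$. By the Cauchy–Schwarz inequality, $\Pr(x^0\in\mathcal S)^2\le e\Pr(x^0+a\in\mathcal S)$. Average this over $a=\Xi t$, with $t$ uniform in $Q$ and $\Xi$ conditioned on $\|\Xi\|\le2$. We obtain

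$$\Pr(x^0\in\mathcal S)^2\le(2+\log B)^{\mathcal O(1)}n^{-1/13}+n^{-\omega(1)}.$$

For small $c_0$ and large $n$, the right side is at most $n^{-1/15}$. ∎

### 3.4 A Single Neuron with Derivatives

**Derivation of the System:** We now show that the derivative lets a neuron compute with its own synapses. The idea of storing bits in weights and implementing gates by training examples is due to Chatziafratis, Roughgarden and Wang [7], for gradient descent on piecewise linear models. Our examples must also work without knowledge of the initial weights or of the feedback weight. Steering many systems with different parameters by one common signal is the subject of ensemble control [14].

A *lesson* in $\mathbb R^D$ is a list of items $(x,T,\tau)$. Each item presents the input $x$ with target $T=\pm1$ for a duration $\tau$. The *size* of a lesson is the largest of its number of items, its total duration and its input norms. A *$\gamma$-trajectory* for the feedback weight $c$ is an absolutely continuous path with

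$$\int\big|\dot w-c\,T\,f'(w\cdot x)\,x\big|\,dt\le\gamma .$$

We temporarily allow each item an *offset* $b$, which replaces $f'(w\cdot x)$ by $f'(w\cdot x+b)$ and counts toward the size.

In the next three lemmas, $P$ is large, $1/P\le c\le P$ and $|w(0)|\le P$. Every lesson constructed is independent of $c$ and $w(0)$. Its size, its construction time and the inverse of its tolerance $\gamma$ are polynomial in $P$. The conclusions hold for every $\gamma$-trajectory. Rounding the real numbers in a lesson to $\mathcal O(\log P)$ bits can be absorbed into $\gamma$.

**Lemma 4:** Let $1/P\le|x|\le P$ and $|\theta|\le P$. There is a lesson with offsets, $\mathrm{Round}(x,\theta)$, with the following property. Suppose $s=w(0)\cdot x-\theta$ is at distance at least $1/P$ from $\mathbb Z+\frac12$, and let $[s]$ be the nearest integer. Then the trajectory ends within $1/P$ of $w(0)+([s]-s)x/|x|^2$.

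**Proof:** Since $f'$ is even,

$$\int f'(2\pi s+b)\sin b\,db=-\alpha\sin2\pi s,\qquad\alpha=\int f'(b)\cos b\,db=\frac\pi{\sinh(\pi/2)}.$$

Approximate this integral, uniformly for $|s|\le3P^2$, by a finite Riemann sum of mesh $\delta$. A *cycle* has one item for each node $b$. The item has input $2\pi x$, offset $b-2\pi\theta$, target $\operatorname{sgn}\sin b$ and duration $\Delta\delta|\sin b|$.

Let $\varepsilon=1/(8P^2)$. Choose the sum accurate enough, then $\Delta$ small, and then $\gamma$ small. One cycle then acts on $s=w\cdot x-\theta$ by

$$s\mapsto s-\Delta\mu(\sin2\pi s+\xi),\qquad\mu=2\pi\alpha c|x|^2,\quad|\xi|\le\varepsilon,\quad2\Delta\mu\le\varepsilon .$$

While the distance from $s$ to $[s(0)]$ lies in $[\varepsilon,\frac12-\varepsilon]$, it decreases by at least $3\Delta\mu\varepsilon$ per cycle. Once it is at most $2\varepsilon$, it remains so. Polynomially many cycles therefore suffice. The component of $w$ orthogonal to $x$ moves by at most $\gamma$. ∎

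**Lemma 5:** A lesson with offsets of size at most $P$ can be simulated without offsets, using two extra coordinates, a prologue and an epilogue. The original coordinates move by at most $1/P$ in the prologue and epilogue, and follow a $1/P$-trajectory of the given lesson in between. The extra coordinates end within $1/P$ of their initial values. Items with zero offset are unchanged.

**Proof:** Call the extra coordinates $w_a$ and $w_b$. Choose

$$\Lambda,\quad K,\quad R_b,\quad1/\kappa_b,\quad R_a,\quad1/\kappa_a,\quad1/\gamma$$

in this order, each a sufficiently large polynomial in $P$ and its predecessors. Here $o(1)$ denotes a term that these choices make smaller than any prescribed inverse polynomial in $P$.

First present $(\kappa_ae_a,+1,R_a/\kappa_a)$. The argument of $f'$ is $\mathcal O(\kappa_aPR_a)$, so this adds $R_ac+o(1)$ to $w_a$.

Next, for $l=0,\dots,K-1$, present

$$\Big(\frac{l\Lambda}{KR_a}e_a+\kappa_be_b,\ +1,\ \frac{R_b\Lambda}{K\kappa_b}\Big).$$

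These items change $w_a$ by $o(1)$. The argument of $f'$ is $l\Lambda c/K+\mathcal O(\Lambda P/R_a+\kappa_bP\Lambda R_b)$. So they add $R_b\chi+o(1)$ to $w_b$, where

$$\chi=\frac\Lambda K\sum_lc\,f'(l\Lambda c/K)=\tanh(\Lambda c)+\mathcal O(P\Lambda/K)=1+o(1).$$

Now run the given lesson, replacing each offset $b$ by the extra input $(b/R_b)e_b$. This changes $w_b$ by at most $P^3/R_b+\gamma$. Hence $w_b/R_b=1+o(1)$ throughout, and the offsets are reproduced up to $o(1)$.

Finally, repeat the second group of items and then the first item, with target $-1$. The same estimates show that they subtract $R_b\chi+o(1)$ and $R_ac+o(1)$. ∎

Fix thresholds $0=\theta_1<\dots<\theta_k\le P$, and put $\theta_{k+1}=\infty$. We say that $c$ has *type $j$* if $\theta_j+1/P\le c\le\theta_{j+1}-1/P$. A *slot* is an item $((u,0),+1,1/(Pq))$ whose word $u\in\{\pm1\}^q$ is left unspecified.

**Lemma 6:** Suppose a Boolean circuit of size at most $P$ computes a vector $\Psi(j,u_1,\dots,u_M)\in\mathbb Z^d$, where $d\ge q$. Each integer is output in unary, as half the sum of a group of $\pm1$ bits. There is a lesson with $M$ slots and no offsets, in a dimension $D$ that depends only on the circuit and is polynomial in its size, with the following property.

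If $c$ has type $j$ and the slots contain $u_1,\dots,u_M$, then the trajectory ends within $1/P$ of

$$\big(\Psi(j,u_1,\dots,u_M),\ 0,\dots,0,\ w_{D-1}(0),\ w_D(0)\big).$$

**Proof:** By Lemma 5 we may use offsets. We describe ideal operations built from Lemma 4, applied with a large power of $P$. Bits are stored as coordinates equal to $\pm1$. The lesson begins by setting all coordinates to zero.

- *Project and set.* For large $L$, $\mathrm{Round}(x/L,t/L)$ projects $w$ onto the hyperplane $w\cdot x=t$. In particular, it can set any coordinate to a given value.
- *Sign.* $\mathrm{Round}(e_i/2,1/2)$ replaces $w_i$ by its sign, provided $|w_i|$ lies between an inverse polynomial and $3/2$.
- *NAND.* Given bits $w_j,w_l$, set $w_i=0$ and project onto $3w_i+w_j+w_l=1$. This adds $(1-w_j-w_l)(3,1,1)/11$ to the three coordinates. Taking signs restores $w_j,w_l$ and leaves their NAND in $w_i$.
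- *Read the type.* Set $w_i=-\theta_j/P$, and present $(\kappa e_i,+1,1/(P\kappa))$ with $\kappa$ small. This adds $c/P+\mathcal O(\kappa)$. Taking the sign gives $\operatorname{sgn}(c-\theta_j)$. Do this for every $j$.
- *Read a word.* Set the first $q$ coordinates to zero and run a slot. Since $|w\cdot(u,0)|\le2$ throughout, the slot adds $\lambda u$, where $f'(2)/(P^2q)\le\lambda\le1$. Take signs, and use NAND gates to copy the word to fresh coordinates.
- *Add half a bit.* Suppose $w_i\in\mathbb Z+t$ for a known $t$, and $w_j=\pm1$. Then $\mathrm{Round}(e_i+e_j/4,t+\frac12)$ adds $4w_j/17$ to $w_i$ and $w_j/17$ to $w_j$. Follow it by $\mathrm{Round}(e_i,t+\frac12)$, and take the sign of $w_j$. The net effect is to add $w_j/2$ to $w_i$.

Read the type and the words, and evaluate the circuit with one coordinate per gate. Clear the first $d$ coordinates and add the output bits into them. Then clear the other coordinates.

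Near each ideal state the integer $[s]$ is constant, so the ideal rounding map is an orthogonal projection and does not enlarge errors. The two reading operations are translations, up to small errors. Errors therefore add over polynomially many operations, and inverse polynomial accuracy for each is enough. ∎

### 3.5 Adding Width and Depth with Derivatives

A *threshold network* with $H$ hidden layers computes, for $x\in\{\pm1\}^n$,

$$y^0=x,\qquad y^h=\operatorname{sgn}(A_hy^{h-1}+b_h)\in\{\pm1\}^{s_h},\qquad\varphi(x)=\frac\Lambda{s_H}\sum_jy_j^H,$$

where $A_h$ and $b_h$ have integer entries.

A *learner of size $P$* is a Boolean circuit that maps a sample $Z=(z_1,\dots,z_M)$, with $z_t\in\{\pm1\}^n\times\{\pm1\}$, to the parameters $A_h,b_h$ of a hypothesis $\varphi_Z$. The widths $s_h$ and the scale $\Lambda>0$ are fixed. These numbers, the circuit size, $n$, $M$ and the magnitudes of the entries are all at most $P$. A randomized learner is covered by fixing its coins.

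We present $x$ to the tanh network as $(1,1,x,0,\dots,0)$, and write $z^K$ for $K$ repetitions of an example $z$.

**Theorem 3:** Fix $H$. From a learner of size $P$ one can compute, in time polynomial in $P$, an architecture $\mathcal A[N_0,\dots,N_H,1]$, a constant learning rate for each layer, an integer $K$, and lists $\Pi_0,\dots,\Pi_M$ of auxiliary examples. The widths, the rates and their inverses, $K$, and the lengths of the lists are polynomially bounded.

With probability at least $1-1/P$ over the feedback weights, the following holds for every sample $Z$ and every initial state with $|w_i^h|\le P$ and $v=0$. On-line SRBP, run on

$$\Pi_0,\ z_1^K,\ \Pi_1,\ \dots,\ z_M^K,\ \Pi_M,$$

ends with

$$|O(x)-\varphi_Z(x)|\le1/P\qquad\text{for all }x\in\{\pm1\}^n .$$

The same holds if $T-O$ is replaced by $\operatorname{sgn}(T-O)$ in Equation 1.

**Proof:** The Appendix applies Lemma 6 to one layer after another. ∎

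For example, Gaussian elimination learns parities, and a parity is a sum of at most $n+1$ threshold units. With the auxiliary examples, RBP with one hidden layer therefore learns parities in polynomial time, even from zero weights.

Backpropagation is another example. A tanh network of fixed depth with polynomially bounded weights is approximated by a threshold network of the same depth: replace each unit by an average of polynomially many threshold units, and round the weights [16]. So SRBP can reproduce, from the same Boolean data, any such network found by finite-precision backpropagation in polynomial time.

Without the derivative, Theorem 3 fails for networks with polynomially bounded weights. From zero weights, Equation 2 makes the output a polynomially Lipschitz function of one linear form of the input. Consider the target $(z,j)\mapsto z_j$, with $z\in\{\pm1\}^r$. By the pigeonhole principle, two different strings $z$ give values of the linear form within $2^{-r}\mathrm{poly}(r)$ of each other. The network cannot separate them for any $j$.

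## 4 Conclusion

The results support the form $f'F(T-O)$ proposed in [3] and identify the role of its first factor. Without $f'$, a layer with a scalar error learns a single linear measurement of its input, however wide it is. With $f'$, neurons respond differently to the same broadcast signal. They can then specialize on natural data, and can carry out arbitrary computations on suitable data.

| Signal received by neuron $i$ | Result |
|---|---|
| $c_iF(T-O)$ | Counting needs size $\exp(n^{\Omega(1)})$ at every fixed depth |
| $f'(S_i)\,c_i\,(T-O)$ | Counting is learned in polynomial time with one hidden layer |
| $f'(S_i)\,c_i\operatorname{sgn}(T-O)$ | With auxiliary examples, every efficient learner of fixed-depth threshold networks is reproduced |

*Table 1: Information carried by the learning channel and its consequences.*

Each theorem has limits. Theorem 1 trains the two layers in succession. Theorem 2 uses the analyticity of tanh and bounded initial operator norms, so it does not cover rectified linear units. It concerns exact counting, which corresponds to a relative squared error of order $1/n$. Theorem 3 describes what the rule can do on designed examples, and does not describe typical training. Its polynomials have degrees that grow with $H$, and we do not know whether it holds for non-skipped RBP when $H\ge2$.

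## Appendix: Proof of Theorem 3

The first layer runs the learner. Each completed layer then relays the next lesson, together with the hypothesis, to the layer above. All layers remain plastic, so we must also control those that are not being taught. We may assume that $P$ is large in terms of $H$.

**Preparation.** Negating the incoming, outgoing and feedback weights of a neuron preserves both the output and the dynamics, because $f$ is odd. We may therefore replace every $c_i^h$ by $|c_i^h|$.

Give the threshold network the input $\tilde x=(1,1,x)$. Add to each hidden layer except the last two units that copy the first two coordinates $y_1,y_2$, and let $y_1$ carry the biases. Replace the argument $S$ of each original unit by $2S+y_1+L(y_1-y_2)$, where $L$ is a large polynomial integer.

The function is unchanged on the inputs $\tilde x$, and all arguments are now odd integers. On $x^*=(1,-1,1,\dots,1)$, all units of the last layer output $+1$. Enlarge $P$ accordingly, and let $U\in\{\pm1\}^q$ encode the new matrices $A_h$.

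**Layer sizes.** Put $P_{H+1}=P$ and $k_H=s_H$. Make the following choices for $h=H,\dots,1$. Define the matrix with $k_h$ rows

$$V_h=[\,PA_h\mid\mathrm{Id}_{k_h}\mid U\mid0\,].$$

Here $A_h$ and the column $U$ are padded with zero rows, and $U$ is omitted when $h=H$. The zero block brings the number of columns to at least $q$.

A circuit of polynomial size computes row $j$ of $V_h$ from $j$ and some words. For $h\ge2$ the only word is $U$. For $h=1$ the words are $T_t\tilde x_t$, which determine the examples $z_t=(x_t,T_t)$. Let $D_h$ be the dimension given by Lemma 6. Pad $V_h$ to $D_h$ columns, and set

$$k_{h-1}=D_h,\qquad\rho_h=(D_hP_{h+1})^{-20}.$$

Take the thresholds to be accurate approximations of the $k_h$-quantiles of $|c|$. Choose $N_h$ large, and then the parameter of Lemma 6 larger still. By Chebyshev's inequality and a union bound, the following holds with probability at least $1-1/(HP)$. Every neuron in layer $h$ meets the hypotheses of that lemma on $c$, and each type has $\nu_h(1\pm\rho_h)$ neurons, where $\nu_h=N_h/k_h$. Assume this for all $h$.

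Lemma 6 gives a lesson that writes row $j$ of $V_h$ into a neuron of type $j$, with accuracy $\rho_h/8$ and some tolerance $\gamma_h$. Let $P_h$ be a polynomial bound on its size, on $P_{h+1}$, $N_h$, $1/\rho_h$ and $1/\gamma_h$, on the admissible $c_i^h$, and on the row norms of $V_h$. Then $\rho_{h-1}\le P_h^{-20}$.

Finally, set $N_0=D_1$, $\nu_0=1$ and $\rho_0=0$.

**Normalization.** On $\mathbb R^{N_h}$ use the inner product $\langle a,b\rangle=a\cdot b/\nu_h$ and its norm $\|\cdot\|$. Let $J_h:\mathbb R^{k_h}\to\mathbb R^{N_h}$ copy coordinate $j$ to all neurons of type $j$, and let $J_0=\mathrm{Id}$. Then

$$|\langle J_ha,J_hb\rangle-a\cdot b|\le\rho_h|a||b|.\tag{10}$$

Put $t_1=1$ and $t_h=6P_h^{41}\sum_{l<h}t_lP_l$. Choose $G$, and then $1/\Delta$, to be sufficiently large polynomials. Let $G_1=1$, and $G_h=G$ for $h\ge2$. Define

$$\eta_h=\frac{\Delta G_h^2}{\nu_{h-1}t_h},\qquad\omega_i^h=\frac{\nu_{h-1}}{G_h}w_i^h,\qquad X^h=G_hO^{h-1}.$$

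Then $S_i^h=\langle\omega_i^h,X^h\rangle$. If $e$ is the broadcast signal, the learning rule is

$$\omega\leftarrow\omega+\frac\Delta{t_h}\,c\,e\,f'(\langle\omega,X^h\rangle)\,X^h.\tag{11}$$

The *error of layer $h$* is the maximum of $\|\omega_i^h-J_{h-1}\mathbf r\|$ over its neurons, where $\mathbf r$ is the row of $V_h$ for the type of neuron $i$.

**The schedule.** Stage $h$, for $h=1,\dots,H$, plays the lesson for layer $h$. An item $(x,T,\tau)$ is given $\lfloor\tau t_h/\Delta\rfloor$ steps.

Put $x^h=x$. For $l<h$, obtain $x^l$ by placing $x^{l+1}$ in the coordinates of the identity block of $V_l$. For the slot of a stage $h\ge2$, instead let $x^{h-1}$ be the unit vector that selects the column $U$. In both cases, $V_lx^l=x^{l+1}$ and $|x^l|\le P_h$. The network is shown the input $G^{1-h}x^1$ with target $T$. This input does not depend on $U$.

In the slots of stage 1, the network is shown the examples $z_t$. Since $f'$ is even, $(\tilde x_t,T_t)$ generates the same field as $(T_t\tilde x_t,+1)$.

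Choose $\eta_{H+1}$ so small that $\sum_i|v_i|\le P_1^{-20}$ throughout these stages. Then $|e-T|\le P_1^{-20}$ for both versions of the channel. In these stages the rule thus acts like the target projection rule of [9].

We prove by induction on the steps that layer $h$ has error at most $\rho_h/2$ after stage $h$, and at most $\rho_h$ until the end of stage $H$.

**Layers not yet taught.** Since $|sf'(s)|\le1/2$ and $\Delta$ is small, one step of Equation 11 increases $\|\omega\|^2$ by at most $3P_h\Delta/t_h$. For $h\ge2$, the initial norm is at most $P\sqrt{\nu_{h-1}}/G$. The choices of $t_h$ and $G$ give $\|\omega\|\le P_h^{-20}$ at the start of stage $h$.

**Layers already taught.** During stage $h$, we claim that

$$\|G^{h-l}X^l-J_{l-1}x^l\|\le P_l^{-17}\qquad(l\le h).\tag{12}$$

The left side is zero for $l=1$. Suppose the claim holds for some $l<h$, and let neuron $i$ of layer $l$ have type $j$. Equation 10 and the bound on the error of layer $l$ give

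$$|G^{h-l}S_i^l-x_j^{l+1}|\le3P_h\rho_l+2P_l^{-16}+P_l^{-18}\le4P_{l+1}^{-19}.$$

Since $|f(S)-S|\le S^2$, replacing $S_i^l$ by $O_i^l$ adds at most $4P_h^2/G$. Passing to the norm costs a factor $\sqrt{k_l}\le P_{l+1}$. This proves Equation 12 for $l+1$.

In particular, $\|X^l\|\le3P_h/G$ for $l<h$. During stage $h$, each row of layer $l$ therefore moves by at most $6t_hP_1^3/G$. For large $G$ this is below $\rho_l/(2H)$.

**The layer being taught.** Write $\omega=J_{h-1}w+\omega^\perp$, with $\omega^\perp$ orthogonal to the range of $J_{h-1}$. Interpolate the iterates linearly, letting each step take time $\Delta/t_h$. The path stands still during the unused remainder of each item.

Equation 12 gives $\|X^h\|\le3P_h$, so $\|\omega\|\le7P_h^3$ throughout the stage. Equations 10 and 12 then give $|\langle\omega,X^h\rangle-w\cdot x|\le8P_h^{-14}$. For small $\Delta$ it follows that

$$\int\big\|\dot\omega-cTf'(w\cdot x)J_{h-1}x\big\|\,dt\le P_h^{-10}.$$

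Thus $w$ is a $\gamma_h$-trajectory, and $\omega^\perp$ moves by at most $P_h^{-10}$.

Lemma 6 now applies. For $h\ge2$, both $\omega^\perp$ and the last two coordinates of $w$ started with norm $\mathcal O(P_h^{-20})$. For $h=1$ we have $\omega^\perp=0$, and the last two inputs are zero after stage 1, so those two weights can be disregarded. The error of layer $h$ is therefore at most $\rho_h/2$. This completes the induction.

**The output layer.** Call a neuron of layer $h$ a *gate* if its type is at most $s_h$. Suppose all gate rows have error at most $2\rho_h$, and the input is $\tilde x$ or $x^*$. We claim that each gate of type $j$ satisfies $y_j^hS_i^h\ge P/2$. It then has

$$|O_i^h-y_j^h|\le2e^{-P},\qquad f'(S_i^h)\le4e^{-P}.$$

To prove the claim, use induction on $h$ and compare $\langle\omega_i^h,O^{h-1}\rangle$ with $P(A_hy^{h-1})_j$, which has magnitude at least $P$. The row error contributes at most $2\rho_h\sqrt{D_h}\le1$. The errors in the type counts and lower gates contribute at most $P^3(\rho_{h-1}+4e^{-P})\le1$. The identity block and the column $U$ contribute at most 3, whatever the other neurons output. The difference is at most 5, which proves the claim.

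End the schedule with $\lceil P/(\eta_{H+1}N_H)\rceil$ copies of the example $(x^*,\Lambda)$. By induction over these steps, $|T-O|\le2P$, and the gate rows move by a total of at most $\mathrm{poly}(P)e^{-P}$. So the claim remains valid.

All neurons of layer $H$ are gates, and on $x^*$ they output $1-\mathcal O(e^{-P})$. Up to terms $\mathrm{poly}(P)e^{-P}$, each step therefore multiplies the output error by $1-\eta_{H+1}N_H$ and adds the same amount to every $v_i$. At the end,

$$\sum_i|v_i-\Lambda/N_H|\le3P_1^{-20}.$$

For every $x\in\{\pm1\}^n$, it follows that

$$|O(x)-\varphi_Z(x)|\le3P_1^{-20}+\Lambda(\rho_H+2e^{-P})\le1/P .$$

This proves Theorem 3. ∎
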